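# The Evaluation Cost of Enlarging the Convergence Ball of Inexact Gauss-Newton-like Methods by Restricted Convergence Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George enlarge the convergence ball of the inexact Gauss-Newton-like method by replacing a Lipschitz constant $L_1$ of the Jacobian with smaller constants on a restricted domain, and they regard this gain as free. We study its cost when the solution and $L_1$ are given, and all further information comes from evaluating the residual map and its Jacobian. Let $L_0$ and $L<L_1$ be center-Lipschitz and Lipschitz constants on the restricted domain. Consider zero-residual problems in $n\to\infty$ unknowns such that $L_0/(L_1-L)\to0$ and the condition number of the Jacobian at the solution tends to one, the other parameters being fixed. For $0<\gamma<1$, the least number of evaluations that certifies the Argyros–George radius with constants $\gamma L_1$ and $2\gamma L_1/(1+\gamma^2)$ is
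$$\Big(\frac{1+\gamma^2}{2\gamma^2}\Big)^{n/2+o(n)} .$$
The lower bound holds for all adaptive randomized tests, whatever convergence theorem they use. On such problems, doubling the classical Gauss-Newton radius costs about $1.89^n$ evaluations. For condition number one and small balls, we also find the exponential cost of relaxing the small residual condition. A further lower bound needs no assumption on conditioning, and its exponential rate is attained for the Gauss-Newton method.

**AMS Subject Classification (2000).** 65H10, 65K05, 65Y20, 68Q17.

**Keywords.** Inexact Gauss-Newton-like method, nonlinear least squares, restricted convergence domains, center-Lipschitz condition, radius of convergence, lower bounds.

## 1 Introduction

Let $x^*$ solve the nonlinear least squares problem
$$\min G(x):=\tfrac12F(x)^TF(x), \tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $m\ge n$. Write $J_k=F'(x_k)$. The inexact Gauss-Newton-like method (IGNLM) computes
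$$x_{k+1}=x_k+\Delta_k,\qquad B_k\Delta_k=-J_k^TF(x_k)+r_k. \tag{1.2}$$
We use the scaled residual control of Morini [11] in the form given in [5, 7]. The matrices $B_k$ and $P_k$ are invertible, and
$$\|P_kr_k\|\le\theta_k\|P_kJ_k^TF(x_k)\|,\quad \theta_k\operatorname{Cond}(P_kJ_k^TJ_k)\le v,\quad \|B_k^{-1}J_k^TJ_k-I\|\le\omega. \tag{1.3}$$
Throughout, $\eta:=(1+v)(1+\omega)-1<1$. In the notation of [2, 7], we take $\omega_2=\omega$ and $\omega_1=1+\omega$. The case $\omega=0$ is the inexact Gauss-Newton method, and $\eta=0$ is the Gauss-Newton method.

Suppose for now that $F(x^*)=0$ and that $F'(x^*)$ has full rank. Put $\beta=\|F'(x^*)^\dagger\|$ and
$$R(L_0,L)=\frac{2(1-\eta)}{\beta[(1+\eta)L+2(1-\eta)L_0]}. \tag{1.4}$$
If $F'$ has Lipschitz constant $L_1$, then IGNLM converges on the ball of radius $R(L_1,L_1)$ about $x^*$; see Chen [5] and Ferreira, Gonçalves and Oliveira [7]. We call this the classical radius. For $\eta=0$ it is known to be the best radius that depends only on $\beta$ and $L_1$ [6, 14].

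Argyros and George [2, Corollary 4.3] obtain the radius $R(L_0,L)$; see also [1]. Here $L_0$ is a center-Lipschitz constant, and $L$ is a Lipschitz constant along rays on the restricted domain $\|x-x^*\|<1/(\beta L_0)$. They note that $L_1/L_0$ can be arbitrarily large. They also argue that the gain involves no additional cost, because $L_0$ and $L$ are found in the course of finding $L_1$ [2, Remark 2.4].

This raises a quantitative question. Suppose that $L_1$ is known and that $F$ and $F'$ can be evaluated. How many evaluations does it take to certify a radius larger than the classical one, by any argument at all?

Our main result answers this for asymptotically perfectly conditioned problems with $L_0/(L_1-L)\to0$, where from now on $L<L_1$ is a Lipschitz constant in all directions. For $0<\gamma<1$,
$$\text{the radius }\ R\Big(\gamma L_1,\frac{2\gamma}{1+\gamma^2}L_1\Big)\ \text{ costs }\ \Big(\frac{1+\gamma^2}{2\gamma^2}\Big)^{n/2+o(n)}\text{ evaluations} \tag{1.5}$$
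(Corollary 4.1). So formula (1.4) describes the best certifiable radius, but its two constants are set by the number of evaluations and not by the problem. Every fixed enlargement of the classical ball has exponential cost. We also treat nonzero residuals, for condition number one and small balls (Corollary 4.2), and give a lower bound for arbitrary conditioning (Theorem 3.3).

These results concern information obtained by evaluation. They do not contradict the convergence theorems of [2], and they do not apply to constants derived by hand from a formula for $F$.

Lower bounds obtained by hiding a perturbation between evaluation points are classical in global optimization [12] and integration [8]. The closest problems we know are the estimation of Lipschitz constants [9] and optimization with error certificates [4]. The recent Gauss-Newton lower bounds of [17] concern the cost of solving a system. We know of no earlier determination of the cost of certifying a convergence ball. To obtain the base in (1.5), no constant factor may be lost in the size of the perturbation. For this we combine the extension theorem of Wells [16] (see also [3, 10]) with random coverings in the manner of Rogers [13].

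Section 2 defines the cost and collects the lemmas. Section 3 contains the upper and lower bounds. Section 4 derives the exponential rates and gives examples, and Section 5 concludes.

## 2 Auxiliary Results

All norms are Euclidean or induced by Euclidean norms, and $U(x,r)$ denotes an open ball. We assume $n\ge2$ and $x^*=0$. Fix $L_1>0$, a matrix $A\in\mathbb R^{m\times n}$ of rank $n$, and $b\in\mathbb R^m$ with $A^Tb=0$. As in [7], only the stationarity of $x^*$ is used. Put
$$c=\|b\|,\qquad\beta=\|A^\dagger\|,\qquad\kappa=\beta\|A\|,\qquad q=\frac{1-\eta}{1+\eta}.$$

Let $\mathcal F$ be the class of maps $F:\mathbb R^n\to\mathbb R^m$ such that $F(0)=b$, $F'(0)=A$, and $F'$ is $L_1$-Lipschitz on $\mathbb R^n$. The nonlinear part of the map under discussion is denoted by $H(x)=F(x)-b-Ax$. We say that $F$ *has constants* $(L_0,L)$ on a ball centered at $0$ if, on that ball,
$$\|F'(x)-A\|\le L_0\|x\|,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|. \tag{2.1}$$
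The first inequality is the center-Lipschitz condition. It implies $\|H(x)\|\le L_0\|x\|^2/2$.

For $0<\gamma\le1$ define
$$s=\sqrt{\frac{2\gamma^2}{1+\gamma^2}},\qquad\lambda=\frac{2\gamma}{1+\gamma^2},\qquad \rho=\frac{q}{\beta L_1(\lambda/2+q\gamma)},\qquad\bar c=\frac{q}{\beta^2\gamma L_1}. \tag{2.2}$$
We write $s(\gamma)$, $\rho(\gamma)$ and $\bar c(\gamma)$ when necessary. Note that $\rho(\gamma)=R(\gamma L_1,\lambda L_1)$. This function decreases strictly from $\infty$ to the classical radius $\rho(1)$.

**Definition 2.1.** Let $0<\varepsilon<r$. A map in $\mathcal F$ is *$(r,\varepsilon)$-convergent* if every run of (1.2)–(1.3) started in $U(0,r)$ enters $U(0,\varepsilon)$ after finitely many steps, without first meeting a rank deficient Jacobian. (At such a Jacobian, (1.3) cannot hold.)

A *test* knows all the fixed data. It evaluates an unknown member of $\mathcal F$ and its derivative at no more than $N$ points, which it may choose adaptively and at random. It then accepts or rejects. The test *certifies* $F$ if

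- it accepts $F$ with probability at least $2/3$, and
- it accepts each member of $\mathcal F$ that is not $(r,\varepsilon)$-convergent with probability at most $1/3$.

The least $N$ for which some test certifies $F$ is denoted by $N(F,r,\varepsilon)$. It is $\infty$ if there is no such test.

The test may be designed for the particular map $F$, which strengthens the lower bounds. The test in our main upper bound does not use this freedom.

The first lemma is the usual one-step estimate. The residual term is handled by the projector identity of Wedin [15].

**Lemma 2.2.** *Let $F\in\mathcal F$, $J=F'(x)$, $S(x)=J^\dagger F(x)$ and $t=\|x\|$.*

*(i) If $J$ has full rank, every step $\Delta$ allowed at $x$ satisfies $\|\Delta+S(x)\|\le\eta\|S(x)\|$. The step $\Delta=-(1+\eta)S(x)$ is allowed.*

*(ii) Suppose that $t/\rho+c/\bar c<1$ and*
$$\|H'(x)\|\le\gamma L_1t,\qquad\|H'(x)x-H(x)\|\le\tfrac12\lambda L_1t^2. \tag{2.3}$$
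*Then $J$ has full rank, and every allowed step satisfies $\|x+\Delta\|\le k(t)t$, where*
$$k(t)=\eta+(1+\eta)\frac{\beta\lambda L_1t/2+c\beta^2\gamma L_1}{1-\beta\gamma L_1t}<1 .$$

*Proof.* (i) Write $S=S(x)$, $W=B_k^{-1}J^TJ$ and $d=(P_kJ^TJ)^{-1}P_kr_k$. Since $J^TF(x)=J^TJS$, condition (1.3) gives $\|d\|\le v\|S\|$. Hence $\Delta+S=(I-W)S+Wd$ has norm at most $(\omega+(1+\omega)v)\|S\|=\eta\|S\|$. For the second assertion take $B_k=J^TJ/(1+\omega)$, $P_k=(J^TJ)^{-1}$, $\theta_k=v$ and $r_k=-vJ^TF(x)$.

(ii) We have $\beta\gamma L_1t<\beta\gamma L_1\rho<1$. So $J$ has full rank and $\|J^\dagger\|\le\beta/(1-\beta\gamma L_1t)$. Let $\Pi_A$ and $\Pi_J$ be the orthogonal projectors onto the ranges of $A$ and $J$. These ranges have the same dimension, so
$$\|\Pi_J(I-\Pi_A)\|=\|(I-\Pi_J)\Pi_A\|=\|(I-\Pi_J)(A-J)A^\dagger\|\le\beta\gamma L_1t.$$
Thus $\|\Pi_Jb\|\le c\beta\gamma L_1t$. Now use
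$$x-S=J^\dagger\big(H'(x)x-H(x)-\Pi_Jb\big)$$
and the inequality $\|x+\Delta\|\le\eta t+(1+\eta)\|x-S\|$, which follows from (i). Finally, $k(t)<1$ is a rearrangement of $t/\rho+c/\bar c<1$. ∎

For $\gamma=1$, the estimates (2.3) hold everywhere for every $F\in\mathcal F$. Hence, if $c=0$ and $r>\rho(1)$, a map is $(r,\rho(1))$-convergent exactly when all runs started in $U(0,r)$ are well defined and converge to $0$. In this case we write
$$N(F,r):=N(F,r,\rho(1)).$$

Next we record a standard covering argument (cf. [13]).

**Lemma 2.3.** *Let $0<\sigma<1$.*

*(i) If $w$ is a unit vector and $u$ is uniformly distributed on the unit sphere of $\mathbb R^n$, then*
$$\frac{\sigma^{n-1}}{\pi n}\le\Pr\big(u^Tw\ge\sqrt{1-\sigma^2}\,\big)\le\frac{\sigma^{n-1}}2 .$$

*(ii) For $0<a<a'$ there is a set $Q\subset U(0,a')$ with at most*
$$40n^3\ln(5n/\sigma)\,\big(1+\ln(a'/a)\big)\,\sigma^{-n}$$
*points and the following property. Whenever $a\le\|z\|\le a'$, some $p\in Q$ satisfies $\|p\|\le\|z\|$ and $\|z-p\|\le\sigma\|z\|$.*

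*Proof.* (i) The probability equals $I(\sigma)/(2I(1))$, where $I(\sigma)=\int_0^\sigma\xi^{n-2}(1-\xi^2)^{-1/2}d\xi$. We have $\sigma^{n-1}/n\le I(\sigma)\le\sigma^{n-1}I(1)$ and $I(1)\le\pi/2$.

(ii) Put $\sigma_1=(1-1/n)\sigma$. Take a $\sigma/(2n)$-net of the unit sphere with at most $(5n/\sigma)^n$ points. Draw $\lceil9n^2\sigma^{1-n}\ln(5n/\sigma)\rceil$ independent uniform unit vectors. For a fixed net point $w$, each drawn vector $d$ satisfies $d^Tw\ge\sqrt{1-\sigma_1^2}$ with probability at least $\sigma^{n-1}/(e\pi n)$. Since $e\pi<9$, the union bound gives an outcome $D$ containing such a $d$ for every net point $w$. For this pair, $\|w-\sqrt{1-\sigma_1^2}\,d\|\le\sigma_1$.

Consider the radii $a_j=a(1+\sigma/(2n))^j\le a'$, $j\ge0$. There are at most $(4n/\sigma)(1+\ln(a'/a))$ of them. Let $Q$ consist of the points $a_j\sqrt{1-\sigma_1^2}\,d$ with $d\in D$.

Given $z$, take the largest $a_j\le\|z\|$ and a net point $w$ nearest to $z/\|z\|$. Then $\|z-a_jw\|\le\sigma a_j/n$. The corresponding $p\in Q$ satisfies $\|p\|<a_j$ and $\|z-p\|\le(\sigma/n+\sigma_1)a_j\le\sigma\|z\|$. ∎

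The following lemma shows how the center-Lipschitz condition at the points of $Q$ constrains the map between them.

**Lemma 2.4.** *Let $0<\gamma<1$ and $\sigma^2=s^2-4L_0/L_1>0$. Let $Q$ be given by Lemma 2.3 with $a=(1-\gamma)\varepsilon/2$ and $a'=2r$. Suppose that a map in $\mathcal F$ satisfies*
$$\|H(p)\|\le\tfrac12L_0\|p\|^2,\qquad\|H'(p)\|\le L_0\|p\|\qquad\text{for each }p\in Q. \tag{2.4}$$
*Then (2.3) holds whenever $\varepsilon\le t=\|x\|\le r$.*

*Proof.* Let $h$ be any real function with $1$-Lipschitz gradient, and put $g=\nabla h(x)$ and $z=x+g$. For any point $p$ and $y=(z+p)/2$, the Taylor estimates at $x$ and at $p$ give
$$h(x)+\tfrac12\|g\|^2-\tfrac12\|y-z\|^2\le h(y)\le h(p)+\nabla h(p)^T(y-p)+\tfrac12\|y-p\|^2 .$$
Therefore
$$h(x)+\tfrac12\|g\|^2\le\tfrac14\|z-p\|^2+h(p)+\tfrac12\nabla h(p)^T(z-p). \tag{2.5}$$

Now take $h=\nu^TH/L_1$ with $\|\nu\|\le1$. Assume first that $\|g\|\le(1+\gamma)t/2$, so that $a\le\|x\pm g\|\le a'$. Choose $p\in Q$ for $z$ as in Lemma 2.3. By (2.4), the right side of (2.5) is at most $(\sigma^2/4+L_0/L_1)\|z\|^2$. The same argument applies to $-h$, so
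$$\pm h(x)+\tfrac12\|g\|^2\le\tfrac14s^2\|x\pm g\|^2. \tag{2.6}$$
Adding these inequalities gives $\|g\|^2\le\frac12s^2(t^2+\|g\|^2)$, that is, $\|g\|\le\gamma t$.

If some $\nu$ gave $\|g\|>(1+\gamma)t/2$, we could shorten $\nu$ until equality held. This would contradict the bound just proved. Hence $\|g\|\le\gamma t$ and (2.6) hold for all $\|\nu\|\le1$, which proves the first estimate in (2.3).

Taking the lower sign in (2.6), we obtain
$$g^Tx-h(x)\le\frac{g^Tx+\frac12(\gamma^2t^2-\|g\|^2)}{1+\gamma^2}\le\frac{\gamma t^2}{1+\gamma^2},$$
because $\xi t-\xi^2/2$ increases for $0\le\xi\le\gamma t$. The supremum over $\nu$ gives the second estimate. ∎

For the lower bounds we use the theorem of Wells [16], in the form of [3, Theorem 3.4]. *Let $E\subset\mathbb R^n$, and let $f:E\to\mathbb R$ and $\mathbf g:E\to\mathbb R^n$ satisfy*
$$f(y)\le f(p)+\tfrac12(\mathbf g(y)+\mathbf g(p))^T(y-p)+\tfrac14\|y-p\|^2-\tfrac14\|\mathbf g(y)-\mathbf g(p)\|^2 \tag{2.7}$$
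*for all $y,p\in E$. Then $f$ extends to a function on $\mathbb R^n$ whose gradient is $1$-Lipschitz and equals $\mathbf g$ on $E$.*

**Lemma 2.5.** *Let $x,g\in\mathbb R^n$, $g\ne0$ and $0\le h_0\le\|g\|^2/2$. There is a function $h$ with $1$-Lipschitz gradient such that $h(x)=h_0$, $\nabla h(x)=g$, and $h$ and $\nabla h$ vanish outside the two balls*
$$U\big(x\pm g,\sqrt{2\|g\|^2\pm4h_0}\,\big).$$

*Proof.* The point $x$ lies in the ball centered at $x+g$. Prescribe the data $(h_0,g)$ at $x$ and $(0,0)$ at every point $p$ outside the two balls. Condition (2.7) is trivial for two points with zero data. For $x$ and $p$, taken in the two orders, it reads $\|x\pm g-p\|^2\ge2\|g\|^2\pm4h_0$, which holds. ∎

The next lemma is the usual averaging argument for randomized algorithms.

**Lemma 2.6.** *Let $F\in\mathcal F$, and let $u$ be a random parameter. Suppose that each $F_u\in\mathcal F$ fails to be $(r,\varepsilon)$-convergent, and that $F_u=F$ outside a compact subset of a set $Z_u$. If $\Pr(p\in Z_u)\le\mu$ for every $p\in\mathbb R^n$, then $N(F,r,\varepsilon)\ge1/(3\mu)$.*

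*Proof.* Run a test that certifies $F$ on the input $F$. By Fubini's theorem there is a $u$ for which the run evaluates at a point of $Z_u$ with probability at most $N\mu$. If it does not, the run on $F_u$ with the same random choices is identical. Thus $F_u$ is accepted with probability at least $2/3-N\mu$, and this is at most $1/3$. ∎

Finally, we insert into a given problem two points at which both estimates (2.3) can be equalities.

**Lemma 2.7.** *Let $0<\gamma<1$. Suppose that $F\in\mathcal F$ has constants $(L_0,L)$ on $U(0,4r)$, with $L_0>0$, $L<L_1$ and*
$$\delta:=8\sqrt{\frac{L_0}{L_1-L}}<1-s. \tag{2.8}$$
*Let $\|u\|=1$, $0<t<r$, $x=tu$ and $h_0=(\gamma-\lambda/2)t^2$. Let $a_+,a_-\in\mathbb R^m$ have norm at most $L_1$. Then there is $F_u\in\mathcal F$ with*
$$F_u(\pm x)=b\pm Ax+h_0a_\pm,\qquad F_u'(\pm x)=A\pm\gamma a_\pm x^T, \tag{2.9}$$
*which equals $F$ outside a compact subset of*
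$$Z_u=\big\{y\ne0:\ |u^Ty|\ge\sqrt{1-(s+\delta)^2}\,\|y\|\big\}.$$

*Proof.* Take $g=\gamma x$. Since $h_0=\gamma^3t^2/(1+\gamma^2)$, we have
$$2\|g\|^2\pm4h_0=s^2(1\pm\gamma)^2t^2=s^2\|x\pm g\|^2 .$$
Let $h$ be given by Lemma 2.5, and put $\Psi(y)=h(y)a_++h(-y)a_-$. Then $\Psi$ vanishes outside the union $V$ of the four balls $U(z,s\|z\|)$ with centers $z=\pm(1+\gamma)x,\ \pm(1-\gamma)x$. The two terms of $\Psi$ are supported in opposite open half-spaces, so $\|\Psi''\|\le L_1$ almost everywhere.

We now remove the nonlinear part $H$ of $F$ on $V$. For each of the four centers put
$$d_z(y)=\frac{(\|y-z\|-s\|z\|)_+}{\delta\|z\|},\qquad\chi_z=\big((1-d_z^2)_+\big)^2 .$$
The function $\chi_z$ has a Lipschitz gradient and equals $1$ on $U(z,s\|z\|)$. Its support is the closed ball of radius $(s+\delta)\|z\|$ about $z$, which lies in $Z_u\cap U(0,4r)$. On this support $\|y\|\le2\|z\|$. Differentiation therefore gives, almost everywhere on the support,
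$$\|\nabla\chi_z\|\le\frac2{\delta\|z\|}\le\frac4{\delta\|y\|},\qquad\|\chi_z''\|\le\frac8{\delta^2\|z\|^2}\le\frac{32}{\delta^2\|y\|^2}.$$

Two of the supports lie in each of the half-spaces $u^Ty>0$ and $u^Ty<0$. Hence $\zeta=\prod_z(1-\chi_z)$ satisfies
$$0\le\zeta\le1,\qquad\|\nabla\zeta\|\le\frac8{\delta\|y\|},\qquad\|\zeta''\|\le\frac{96}{\delta^2\|y\|^2}.$$
By (2.1) and (2.8), almost everywhere in $U(0,4r)$,
$$\|(\zeta H)''\|\le L+\frac{16L_0}\delta+\frac{48L_0}{\delta^2}\le L+\frac{64L_0}{\delta^2}=L_1. \tag{2.10}$$

Define $F_u(y)=b+Ay+\zeta(y)H(y)+\Psi(y)$. Its derivative is locally Lipschitz, and $F_u=F$ outside the four supports. On $V$ we have $\zeta=0$, so $F_u''=\Psi''$ almost everywhere there. Outside the closure of $V$ we have $\Psi=0$, so (2.10) applies on the rest of the supports. Thus $\|F_u''\|\le L_1$ almost everywhere, and $F_u\in\mathcal F$. Since $\pm x\in V$, we also obtain (2.9). ∎

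## 3 Cost of the local convergence analysis

We give the upper bound first and then the two lower bounds. Throughout, $0<\varepsilon<r$.

**THEOREM 3.1.** *Suppose that $F\in\mathcal F$ satisfies the center-Lipschitz condition with constant $L_0$ on $U(0,2r)$. Let $0<\gamma<1$ satisfy $\sigma^2:=s^2-4L_0/L_1>0$ and*
$$\frac r{\rho(\gamma)}+\frac c{\bar c(\gamma)}\le1. \tag{3.1}$$
*Then*
$$N(F,r,\varepsilon)\le40n^3\ln\frac{5n}\sigma\,\Big(1+\ln\frac{4r}{(1-\gamma)\varepsilon}\Big)\,\sigma^{-n}. \tag{3.2}$$
*One deterministic, nonadaptive test achieves this bound for all such $F$.*

*Proof.* Evaluate on the set $Q$ of Lemma 2.4, and accept exactly when (2.4) holds. The size of $Q$ is bounded as in (3.2). Since $Q\subset U(0,2r)$, the map $F$ is accepted.

Consider any accepted map, and a run with $\varepsilon\le\|x_0\|<r$. Lemmas 2.4 and 2.2(ii) apply at every point $x$ with $\varepsilon\le\|x\|<r$. Since $k(t)$ is increasing, each step taken outside $U(0,\varepsilon)$ is well defined and multiplies the norm by at most $k(\|x_0\|)<1$. So the run enters $U(0,\varepsilon)$. ∎

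**THEOREM 3.2.** *Let $0<\gamma<1$. Suppose that $F\in\mathcal F$ has constants $(L_0,L)$ on $U(0,4r)$, where $L_0>0$, $L<L_1$ and (2.8) holds. Assume one of the following:*

*(i) $\varepsilon\le\rho(\gamma)$ and $r>\kappa\rho(\gamma)$;*

*(ii) $\kappa=1$ and $c\ge\bar c(\gamma)+2\gamma L_1\varepsilon^2$.*

*Then*
$$N(F,r,\varepsilon)\ge\tfrac13(s+\delta)^{1-n}. \tag{3.3}$$

*Proof.* For each unit vector $u$ we choose $t\in[\varepsilon,r)$ and $a_\pm$ so that the map $F_u$ of Lemma 2.7 has a full rank Jacobian at $\pm x$ and satisfies
$$S(\pm x)=\pm(1+q)x. \tag{3.4}$$
Since $(1+\eta)(1+q)=2$, Lemma 2.2(i) then shows that $x,-x,x,\dots$ is a run of IGNLM. So $F_u$ is not $(r,\varepsilon)$-convergent. For uniformly distributed $u$, Lemma 2.3(i) gives $\Pr(p\in Z_u)\le(s+\delta)^{n-1}$, and Lemma 2.6 yields (3.3). It remains to arrange (3.4).

*Case (i).* Put $\tau=\beta L_1\rho$, and take
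$$t=\beta\|Au\|\rho\in[\rho,\kappa\rho],\qquad a_\pm=\mp L_1\frac{Au}{\|Au\|}.$$
Then (2.9) becomes
$$F_u(\pm x)=b\pm(1-\gamma\tau+\lambda\tau/2)Ax,\qquad F_u'(\pm x)=A(I-\gamma\tau uu^T).$$
By (2.2), $\lambda\tau/2=q(1-\gamma\tau)>0$. Hence the Jacobian has full rank, and its pseudoinverse is $(I-\gamma\tau uu^T)^{-1}A^\dagger$. Since $A^\dagger b=0$,
$$S(\pm x)=\pm\frac{1-\gamma\tau+\lambda\tau/2}{1-\gamma\tau}\,x=\pm(1+q)x .$$

*Case (ii).* Here $A^TA=\beta^{-2}I$. Take $t=\varepsilon$ and $a_\pm=Mb/c$, with $M\in[0,L_1]$ to be chosen. By (2.9) and $A^Tb=0$, the Jacobian $J$ at $\pm x$ satisfies
$$J^TJ=\beta^{-2}I+M^2\gamma^2xx^T,\qquad J^TF_u(\pm x)=\pm\big(\beta^{-2}+M\gamma(c+Mh_0)\big)x .$$
Thus $S(\pm x)=\pm\varphi(M)x$, where
$$\varphi(M)=\frac{1+\beta^2M\gamma(c+Mh_0)}{1+\beta^2M^2\gamma^2\varepsilon^2}.$$
We have $\varphi(0)=1$. The hypothesis says that $\beta^2L_1\gamma c\ge q+2\beta^2L_1^2\gamma^2\varepsilon^2$. Since $h_0\ge0$ and $q\le1$, it follows that $\varphi(L_1)\ge1+q$. So $\varphi(M)=1+q$ for some $M\in[0,L_1]$. ∎

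Case (i) weakens as $\kappa$ grows. The next bound does not depend on $\kappa$.

**THEOREM 3.3.** *Let $n\ge3$ and $0<\sigma<1$. Suppose that $F\in\mathcal F$ has constants $(L_0,L)$ on $U(0,(1+\frac54\sigma)r)$, and that*
$$\beta r\Big(\frac{\sigma(L_1-L)}{\sqrt2}-L_0\Big)>1. \tag{3.5}$$
*Then $N(F,r,\varepsilon)\ge\frac23\sigma^{2-n}$.*

*Proof.* Choose $t\in(\varepsilon,r)$ such that (3.5) holds with $t$ in place of $r$. Let $w$ be a unit vector with $\|Aw\|=1/\beta$. Let $u$ be uniformly distributed on the unit sphere of $w^\perp$. Apply Lemma 2.5 with $x=tu$, $g=\sigma tw/\sqrt2$ and $h_0=0$, and set
$$F_u(y)=F(y)-h(y)\frac{F'(x)w}{\|g\|}.$$

This map differs from $F$ only in the union $Z_u$ of the closed balls of radius $\sigma t$ about $x\pm g$. Points of $Z_u$ have norm at most $(\sqrt{1+\sigma^2/2}+\sigma)t\le(1+\frac54\sigma)t$. Their projections onto $w^\perp$ lie within $\sigma t$ of $tu$. These projections are therefore nonzero and make an angle of at most $\arcsin\sigma$ with $u$. In particular $0\notin Z_u$, and Lemma 2.3(i), applied in $w^\perp$, gives $\Pr(p\in Z_u)\le\sigma^{n-2}/2$.

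By the choice of $t$,
$$\frac{\|F'(x)w\|}{\|g\|}\le\frac{\sqrt2\,(1/\beta+L_0t)}{\sigma t}\le L_1-L,$$
so $F_u\in\mathcal F$. But $F_u'(x)w=0$, so $F_u$ is not $(r,\varepsilon)$-convergent. Lemma 2.6 completes the proof. ∎

*REMARK* 3.4. (a) The maps $F$ and $F_u$ coincide near every point outside $Z_u$. Hence the lower bounds remain valid if an evaluation also returns all higher derivatives that exist.

(b) If $L_1$ is the least Lipschitz constant of $F'$, it is also the least one for $F_u'$, since $F$ is changed only inside a ball where $L<L_1$. The lower bounds therefore persist when the test is told that $L_1$ is exact.

(c) The proofs also bound the cost of the center-Lipschitz constant itself, for every $A$ and $b$. By Lemma 2.4, the number of evaluations in (3.2) certifies the constant $\gamma L_1$ on $\varepsilon\le\|x\|\le r$. Conversely, assume the hypotheses of Lemma 2.7 on $F$, and take $t=\varepsilon$ and $\|a_+\|=L_1$ there. The proof of Lemma 2.6 shows that certifying any smaller constant needs at least $\frac13(s+\delta)^{1-n}$ evaluations.

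## 4 Applications and Examples

In the first two corollaries, $F_n$ is a problem in $n$ unknowns. The numbers $\beta,c,L_1,v,\omega$ are fixed, while $m,\kappa,L_0>0$ and $L<L_1$ may depend on $n$. If $L_0/(L_1-L)\to0$, the restricted domain $U(0,1/(\beta L_0))$ eventually contains any fixed ball. So the corollaries apply to constants computed on that domain.

**COROLLARY 4.1.** *Let $c=0$, $0<\gamma<1$ and $r=\rho(\gamma)$.*

*(a) Suppose that $F_n$ has constants $(L_0,L)$ on $U(0,4r)$ with $L_0/(L_1-L)\to0$, and that $\kappa\to1$. Then*
$$\lim_{n\to\infty}N(F_n,r)^{1/n}=\sqrt{\frac{1+\gamma^2}{2\gamma^2}}. \tag{4.1}$$

*(b) Suppose that $F$ is affine on $U(0,4r)$ and $\kappa=1$. Let $K=r/\rho(1)$ be the gain over the classical radius. Then, for every $n\ge2$,*
$$N(F,r)\ge\tfrac13s(\gamma)^{1-n}\ge\frac13\Big(\frac{1+K^2}2\Big)^{(n-1)/2}. \tag{4.2}$$

*Proof.* (a) Theorem 3.1 shows that the upper limit is at most $1/s(\gamma)$. Let $\gamma<\gamma'<1$. For large $n$ we have $r>\kappa\rho(\gamma')$, and $\delta\to0$. Theorem 3.2(i) shows that the lower limit is at least $1/s(\gamma')$. Now let $\gamma'\downarrow\gamma$.

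(b) Apply Theorem 3.2(i) with $\gamma'$ and $L=0$. Let $L_0\downarrow0$ and then $\gamma'\downarrow\gamma$. For the second inequality, note that $\lambda\ge\gamma$ implies $K\le1/\gamma$. ∎

In the situation of (b), polynomially many evaluations can therefore enlarge the classical radius only by a factor $1+O(n^{-1}\ln n)$.

Without any evaluations, Lemma 2.2 gives a positive radius when $c\beta^2L_1<q$. A second advantage of the analysis in [2] is that its residual condition involves $L_0$ instead of $L_1$. We now find the cost of going beyond $c\beta^2L_1<q$.

**COROLLARY 4.2.** *Let $\kappa=1$ and $\Lambda:=c\beta^2L_1/q>1$. Suppose that $F_n$ has constants $(L_0,L)$ on a fixed ball about $0$, with $L_0/(L_1-L)\to0$. For each $\xi>0$ there is $r_1>0$ such that, for fixed $0<\varepsilon<r<r_1$ and all large $n$,*
$$\Big|N(F_n,r,\varepsilon)^{1/n}-\sqrt{\frac{1+\Lambda^2}2}\Big|<\xi .$$

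*Proof.* We have $c/\bar c(\gamma)=\Lambda\gamma$ and $1/s(1/\Lambda)=\sqrt{(1+\Lambda^2)/2}$. Choose $\gamma_1<1/\Lambda<\gamma_2<1$ such that both numbers $1/s(\gamma_i)$ are within $\xi/2$ of this value. For small $r$, condition (3.1) holds with $\gamma_1$, and condition (ii) of Theorem 3.2 holds with $\gamma_2$. Take $n$th roots in (3.2) and (3.3). ∎

The next corollary requires neither good conditioning nor a limit.

**COROLLARY 4.3.** *Let $n\ge3$, $c=0$ and $F\in\mathcal F$. Suppose that $F'$ is $L$-Lipschitz on the restricted domain $U(0,1/(\beta L))$, where $L>0$. If $K=L_1/L$ satisfies $(1-\eta)K\ge10$, then*
$$N\big(F,R(L,L)\big)\ge\frac23\Big(\frac{(1-\eta)K}4\Big)^{n-2}.$$

*Proof.* Apply Theorem 3.3 with $L_0=L$, $r=R(L,L)$ and $\sigma=4/((1-\eta)K)\le2/5$. We have $(1+\frac54\sigma)r\le\frac32r\le1/(\beta L)$. Condition (3.5) becomes $4\sqrt2(1-1/K)>5-3\eta$, which holds because $K\ge10$. ∎

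In the following examples $\eta=c=0$ and $\beta=L_1=1$, so the classical radius is $2/3$.

*EXAMPLE* 4.4. Let $m=n$, and let the $i$th component of $F(x)$ be $x_i+\frac12\big((x_i-30)_+\big)^2$. The least Lipschitz constant of $F'$ is $1$, and $F(x)=x$ on $U(0,30)$. Corollary 4.1 applies to the radius $2K/3$ for $1<K\le10$, with $\gamma$ determined by
$$\gamma+\frac\gamma{1+\gamma^2}=\frac3{2K}.$$
Rounded values are as follows.

| Gain $K$ | 1.1 | 1.5 | 2 | 3 | 10 |
|---|---|---|---|---|---|
| $\gamma$ | 0.869 | 0.570 | 0.403 | 0.258 | 0.075 |
| $\lim N^{1/n}$ | 1.078 | 1.428 | 1.891 | 2.830 | 9.428 |

For $n=100$, (4.2) shows that doubling the classical radius takes more than $10^{26}$ evaluations.

*EXAMPLE* 4.5. The constant $\sqrt2$ in Theorem 3.3 is sharp. Let $m=n\ge3$ and $F_n(x)=Ax$, where $A=\operatorname{diag}(1,T,\dots,T)$ and $T=T_n\to\infty$. We show that
$$N(F_n,r)=O(1)\ \text{ for }\tfrac23<r<\sqrt2,\qquad N(F_n,r)^{1/n}\to\frac r{\sqrt2}\ \text{ for }r>\sqrt2. \tag{4.3}$$
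The lower bound is Theorem 3.3 with $L_0=L=0$.

For the upper bounds, fix $0<\sigma\le1$ and $\theta$ with $\sigma r/\sqrt2<\theta<1$. Put $X=\max\{2r,\,r^2/(1-\theta)\}$. Choose $0<\tau<1/2$ so small that
$$\tfrac12\sigma^2r^2+\tau^2\le\theta^2,\qquad\frac{2\tau(X+\tau)+2\tau^2}{1-2\tau}<\frac23. \tag{4.4}$$
Let $\Gamma$ be a finite $\tau$-net of $[-X,X]$. Let $Q'\subset\mathbb R^{n-1}$ consist of the origin and, if $\sigma<1$, the set of Lemma 2.3 with $a=\tau$ and $a'=2r$. The test accepts when $H$ and $H'$ vanish on $Q=\Gamma\times Q'$.

Write $z=(z_1,z')$. If $\|z\|\le2r$, then $\operatorname{dist}(z,Q)^2\le\sigma^2\|z'\|^2+2\tau^2$. Consider an accepted map and a point with $\|x\|<r$. Put $h=\nu^TH$ with $\|\nu\|=1$, and $g=\nabla h(x)$. Then $\|g\|<r$. Adding (2.5) for $h$ and $-h$, with nearest points of $Q$, gives
$$\|g\|^2\le\tfrac12\sigma^2(\|x'\|^2+\|g'\|^2)+\tau^2 .$$
Hence $|g_1|\le\theta$, so the first column of $H'(x)$ has norm at most $\theta$.

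Put $\theta_1=(1+\theta)/2$ and $J=A+H'(x)$. The Cauchy–Schwarz inequality gives $\|Ay\|\ge\theta_1|y_1|+T\sqrt{1-\theta_1^2}\,\|y'\|$. Therefore
$$\|Jy\|\ge\tfrac12(1-\theta)|y_1|+\Big(T\sqrt{1-\theta_1^2}-r\Big)\|y'\| .$$
For large $T$, the matrix $J$ is thus invertible. The next iterate $y$ solves $Jy=H'(x)x-H(x)$, and the right side has norm at most $r^2/2$. So $|y_1|\le X$ and $\|y'\|\le\tau$ once $T$ exceeds a bound independent of $n$.

It follows that $y$ lies within $2\tau$ of $Q$. Hence $\|H'(y)\|\le2\tau$ and $\|H(y)\|\le2\tau^2$. By (4.4), the iterate after $y$ lies in the classical ball, and the run converges.

If $r<\sqrt2$, take $\sigma=1$; the size of $Q$ is then independent of $n$. If $r>\sqrt2$, the size is $O(n^3\sigma^{-n}\ln n)$ for every $\sigma<\sqrt2/r$. This proves (4.3). In particular, the assumption on $\kappa$ in Corollary 4.1 cannot be dropped.

*EXAMPLE* 4.6. Exponential lower bounds can fail when $L=L_1$. Let $m=n+1$ and $F(x)=(x,\frac12\|x\|^2)$, so that $\kappa=1$ and $L_0=L=L_1=1$ on every ball. The Gauss-Newton iteration is
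$$x\mapsto\frac{\|x\|^2}{2(1+\|x\|^2)}\,x,$$
which converges globally.

Suppose that $\tilde F\in\mathcal F$ agrees with $F$ at the $2n$ points at distance $\sqrt n\,r$ from the origin on the coordinate axes. Let $f$ be its last component. The function $\frac12\|x\|^2-f(x)$ is convex and nonnegative, and it vanishes at these points. So it vanishes on their convex hull, which contains $U(0,r)$. The bound $\|\tilde F(x)-Ax\|\le\frac12\|x\|^2$ then forces $\tilde F=F$ on that ball. Hence $N(F,r)\le2n$ for every $r>2/3$.

## 5 Conclusions

We measured the cost of a convergence ball for IGNLM by the number of evaluations needed to certify it, given the solution and a global Lipschitz constant. For zero-residual problems with $\kappa\to1$ and $L_0/(L_1-L)\to0$, formula (4.1) gives the exact exponential rate for every radius beyond the classical one. On these problems, neither restricted convergence domains nor any other argument based on evaluations gains a fixed factor at subexponential cost. On problems that are affine near the ball in question, ill conditioning can allow a cheap gain, but not beyond the radius $\sqrt2/(\beta L_1)$.

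We have not determined the exact rate for general singular values of $F'(x^*)$, or for a fixed positive value of $L_0/(L_1-L)$. It also remains open when $r<\rho(\gamma)$ and $c<\bar c(\gamma)$ but (3.1) fails.

## References

[1] I.K. Argyros, Y.J. Cho, and S. George, Extended convergence of Gauss-Newton's method and uniqueness of the solution, *Carpathian J. Math.* **34**, (2018), 135–142.

[2] I.K. Argyros and S. George, Extended local analysis of inexact Gauss-Newton-like method for least square problems using restricted convergence domains, *An. Univ. Vest Timiş. Ser. Mat.-Inform.* **54**, 1, (2016), 17–33.

[3] D. Azagra, E. Le Gruyer, and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* **274**, (2018), 3003–3032; arXiv:1706.02235.

[4] F. Bachoc, T. Cesari, and S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *Advances in Neural Information Processing Systems* **34**, (2021).

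[5] J. Chen, The convergence analysis of inexact Gauss-Newton methods for nonlinear problems, *Comput. Optim. Appl.* **40**, (2008), 97–118.

[6] O.P. Ferreira, M.L.N. Gonçalves, and P.R. Oliveira, Local convergence analysis of the Gauss-Newton method under a majorant condition, *J. Complexity* **27**, (2011), 111–125.

[7] O.P. Ferreira, M.L.N. Gonçalves, and P.R. Oliveira, Local convergence analysis of inexact Gauss-Newton like methods under majorant condition, *J. Comput. Appl. Math.* **236**, (2012), 2487–2498; arXiv:1008.1916.

[8] A. Hinrichs, E. Novak, M. Ullrich, and H. Woźniakowski, The curse of dimensionality for numerical integration of smooth functions II, *J. Complexity* **30**, (2014), 117–143.

[9] J.W. Huang, S. Roberts, and J.-P. Calliess, On the sample complexity of Lipschitz constant estimation, *Trans. Mach. Learn. Res.*, (2023).

[10] E. Le Gruyer, Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space, *Geom. Funct. Anal.* **19**, (2009), 1101–1118.

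[11] B. Morini, Convergence behaviour of inexact Newton methods, *Math. Comp.* **68**, (1999), 1605–1613.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] C.A. Rogers, Covering a sphere with spheres, *Mathematika* **10**, (1963), 157–164.

[14] J.F. Traub and H. Woźniakowski, Convergence and complexity of Newton iteration for operator equations, *J. Assoc. Comput. Mach.* **26**, (1979), 250–258.

[15] P.-Å. Wedin, Perturbation theory for pseudo-inverses, *BIT* **13**, (1973), 217–232.

[16] J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.* **8**, (1973), 135–152.

[17] N. Yudin and A. Gasnikov, Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, (2026).
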